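# Explaining long histories from their outcomes: horizon-free and tight log-star sample bounds under realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many recorded episodes of a Reinforcement Learning agent are needed to evaluate the importance, for a final predicate, of all $k$ steps of a history. The transition function is unknown, there is no simulator, and each episode is labelled only by the truth value of the predicate. We assume that episodes are independent and identically distributed, and that the probability of achieving the predicate belongs to a known function class. If this class has finite fat-shattering dimension at every scale, then all the scores can be estimated to any fixed accuracy and confidence from a number of episodes that does not depend on $k$. For the L2 distance between score vectors the answer is different. At fixed accuracy and confidence, $O(D\log^*k)$ episodes suffice for every class of pseudo-dimension $D$, and $\Omega(D\log^*k)$ are necessary for some such classes. The results concern sample size, not running time.

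**Keywords:** Explainable Reinforcement Learning · Credit Assignment · Sample Complexity

## 1 Introduction

When a Reinforcement Learning (RL) agent wins a game or crashes a drone, an observer wants to know which moments decided the outcome. Saulières, Cooper and Dupin de Saint-Cyr [20] formalize this as History-Explanation based on Predicates (HXP). Each action of a history is scored by its effect on the probability that a predicate is achieved, and the best-scoring actions are shown to the user. Their method needs the transition function, and its cost grows exponentially with the length of the history. They name long histories, and the importance of transitions, as directions for further work.

Often the only available information is a log of earlier episodes, in which a given state may never occur twice. Scores must then be obtained by generalization, from a class $F$ of candidate value functions. Each episode supplies one label, whereas an explanation consists of $k$ numbers. Regression on the labels controls the error at an average step, which says little about the few steps that matter. Counting the behaviors of an infinite class on all observed states brings in a factor $\log k$.

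We determine the real cost of the horizon, assuming that $F$ contains the true value function and that the history to be explained is drawn like the others.

- **Largest error (Theorem 1).** If $F$ has finite fat-shattering dimension at every scale, a number of episodes independent of $k$ suffices to estimate all scores simultaneously. For classes with values bounded away from 0 and 1, this condition is necessary even for one-step histories.
- **L2 error (Theorems 2 and 3).** The L2 distance is the one used in [20] to compare explanations. For classes of pseudo-dimension $D\ge3$ and a fixed small error, the worst-case number of episodes is $\Theta(D\log^*k)$ as $k$ grows, where $\log^*$ is the iterated logarithm.

The main idea is that every history has a *skeleton* whose expected size does not depend on $k$. The skeleton depends on the true value function, so the explainer cannot see it. We construct an observable test whose noise is nevertheless almost determined by the values of a candidate on the skeleton.

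Section 2 defines the problem and proves the upper bounds. Section 3 gives the matching lower bound. Section 4 discusses earlier work and the origin of our tools, and Section 5 concludes.

## 2 History-Explanation from Outcomes

Consider a Markov Decision Process (MDP) with countably many states and actions, a policy $\pi(a|s)$ and a predicate $d$. Time is part of the state. We write an episode as a sequence of $k$ *positions*
$$x_0=s_0,\quad x_1=(s_0,a_0),\quad x_2=s_1,\quad\dots,\quad x_{k-1},$$
followed by the outcome $Y\in\{0,1\}$, the truth value of $d$ in the final state. Let $X$ be the set of positions and $v(x)$ the probability that $Y=1$ from position $x$.

**Definition 1.** *For $f:X\to[0,1]$ and a history, put $f_t=f(x_t)$ for $t<k$, $f_k=Y$, and $\Delta f_t=f_t-f_{t-1}$. The score of step $t\in\{1,\dots,k\}$ is $\Delta v_t$.*

Odd steps are actions and even steps are transitions. To compare an action with its alternatives, as HXP does, note that
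$$v(s,a)-\sum_{a'\ne a}\frac{\pi(a'|s)}{1-\pi(a|s)}\,v(s,a')=\frac{v(s,a)-v(s)}{1-\pi(a|s)} .$$
The sum is the plain average used in [20] when the alternatives are equally likely. So if $\pi$ is known and $\pi(a|s)\le1-\kappa$, our guarantees pass to these importances with the error multiplied by $1/\kappa$.

There are two differences from [20]. We evaluate $d$ at the end of the episode, rather than a fixed number of steps after each action. We also allow stochastic policies. Under a deterministic policy the log shows no alternative actions, and our results then concern transitions only.

The upper bounds do not use the Markov property, so we state the problem for general processes on a countable set $X$.

**Definition 2.** *A law of $(x_0,\dots,x_{k-1},Y)$ is realizable by $F\subseteq[0,1]^X$ if some $v\in F$ satisfies $\mathbb E[Y\mid x_0,\dots,x_t]=v(x_t)$ for all $t<k$. An explainer receives $n$ independent histories and estimates the score vector of the first. We write $n_\infty(F,k,\varepsilon)$ for the least $n$ such that some explainer, under every realizable law, has error at most $\varepsilon$ in every coordinate with probability at least $1-\varepsilon$. We define $n_2(F,k,\varepsilon)$ in the same way, using the unnormalized L2 norm of the error.*

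If every coordinate is accurate to within $\varepsilon$, the step with the highest estimate has a score within $2\varepsilon$ of the best.

We recall two measures of capacity. The *fat-shattering dimension* $\mathrm{fat}_\gamma(F)$ is the supremum of the $m$ for which there are positions $z_1,\dots,z_m$ and levels $y_1,\dots,y_m$ with the following property: for every $\xi\in\{-1,1\}^m$, some $f\in F$ satisfies $\xi_i(f(z_i)-y_i)\ge\gamma$ for all $i$. The *pseudo-dimension* is defined by asking instead that $(\mathbf 1[f(z_i)\ge y_i])_{i\le m}$ take all $2^m$ values. It is finite for linear models and for ReLU networks of fixed size, with no bound on the weights [3].

Let $\mathcal N(\delta,m)$ be the least number such that, on any $m$ positions, that many members of $F$ approximate every member to within $\delta$ at all these positions. We use two standard bounds ([1] and [3, Theorems 12.2 and 12.8]).

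- If $\mathrm{fat}_\gamma(F)<\infty$ for all $\gamma>0$, then $\ln\mathcal N(\delta,m)=O(\ln^2m)$ for each fixed $\delta$.
- If $F$ has pseudo-dimension at most $D$, with $D\ge1$, then $\mathcal N(\delta,m)\le(2em/(\delta D))^D$ for $m\ge D$ and $\delta\le 1$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Then $\log^*k$ is the least $i$ with $\mathrm{tow}(i)\ge k$. The letter $C$ denotes absolute constants. Suprema over $F$ inside expectations below are unchanged on a countable pointwise-dense subset, and so are measurable.

### 2.1 The Skeleton of a History

For the analysis only, we interpolate each history in continuous time. Take a Brownian motion independent of $x_0$. Generate $x_{t+1}$, or finally $Y$, with the correct conditional law, as a function of $x_0,\dots,x_t$ and the Brownian increment on $[t,t+1]$. Let $M_s$ be the conditional expectation of $Y$ given $x_0$ and the Brownian path up to time $s$. Martingales of this filtration have continuous versions [18]. Hence $M$ is a continuous $[0,1]$-valued martingale, with $M_t=v_t$ at integer times.

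We identify a sequence $u_0,\dots,u_{k-1}$ with the step function $u(s)=u_{\lfloor s\rfloor}$ on $[0,k)$. Then $\int u\,dM=\sum_{t=1}^k u_{t-1}\Delta v_t$. For any right-continuous step function $u$, let $\mathrm{TV}(u)$ be the sum of its absolute jumps, and put
$$W_a(u)=\max_{s_1<s_2<\cdots}\ \sum_i|u(s_{i+1})-u(s_i)|^2\;\mathbf 1\big[|u(s_{i+1})-u(s_i)|\ge a\big].$$
We have $W_{2a}(f-v)\le4W_a(f)+4W_a(v)$. Composing $u$ with a nondecreasing map cannot increase $W_a$.

**Definition 3.** *For $0<\gamma\le1/2$, let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|M-M_{\tau_j}|=\gamma$, or $k$ if there is none. The nonempty intervals $[\tau_j,\tau_{j+1})$ are the $\gamma$-cells, and $N_\gamma$ is their number. The $\gamma$-skeleton consists of the positions $x_{\lfloor\tau_j\rfloor}$ with $\tau_j<k$. The function $u^\gamma$ equals $u(\tau_j)$ on the $j$-th cell.*

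If $\gamma/\gamma'$ is an integer, the $\gamma'$-cells refine the $\gamma$-cells, and so $(u^{\gamma'})^\gamma=u^\gamma$.

**Proposition 1.** *Let $z$ be a step function, $0<\gamma\le1/2$ and $0<a\le1$.*

*(a) $\mathbb E[\gamma^2N_\gamma]\le1/2$.*

*(b) $|\int(z-z^\gamma)\,dM|\le2\gamma\,\mathrm{TV}(z)$, and $|\int z\,dM|\le2\gamma\,\mathrm{TV}(z)+\gamma N_\gamma\|z\|_\infty$.*

*(c) If $z$ is adapted and $|z|\le a$, then $\int z\,dM$ has mean zero and variance at most $a^2/4$. It exceeds $ay$ with probability at most $5e^{-y/2}$, for every $y>0$.*

*(d) $\mathbb E\,W_a(v)\le C\ln(2+\log_2(1/a))$.*

*Proof.* (a) The squared increments of $M$ over the cells have expected sum at most $1/4$. All except possibly the last equal $\gamma^2$.

(b) Each jump of $z$ inside a cell contributes its size times the remaining increment of $M$ in that cell, which is at most $2\gamma$ in absolute value. Moreover $|\int z^\gamma dM|\le\gamma N_\gamma\|z\|_\infty$.

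(c) By the Dambis–Dubins–Schwarz theorem [18], $M_s=B_{\langle M\rangle_s}$ for a Brownian motion $B$. The stopping time $\zeta=\langle M\rangle_k$ is at most the exit time of $B$ from $[0,1]$, whose mean is at most $1/4$ from any starting point. This gives the two moments. By the Markov property it also gives $\mathbb P(\zeta>y)\le4^{-\lfloor y\rfloor}\le4e^{-y/2}$. The exponential martingale inequality gives $\mathbb P(\int z\,dM>ay,\ \zeta\le y)\le e^{-y/2}$.

(d) The increments in $W_a(v)$ are increments of $B$ over non-overlapping subintervals of $[0,\zeta]$. Fix $\Lambda>0$. Those whose square is at most $\Lambda$ times the length of their interval contribute at most $\Lambda\zeta$.

Sort the others by size into classes $[r,2r)$ with $r=2^{-i}$. There are at most $2+\log_2(1/a)$ classes. Fix one, put $\gamma=r/4$, and cut the path of $B$ into successive moves of size $\gamma$. Over an interval containing no complete move, $B$ changes by at most $3\gamma$. So each interval of the class contains a complete move, of duration less than $64\gamma^2/\Lambda$.

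At most $N_\gamma$ moves begin before $\zeta$. Given the past, each is that short with probability at most $2e^{-\Lambda/128}$. By (a), the class contributes at most $64e^{-\Lambda/128}$ in expectation. Take $\Lambda=128\ln(2+\log_2(1/a))$. ∎

A false candidate can do anything between two skeleton positions. To limit the effect of this, we pass it through a filter that ignores small oscillations.

**Definition 4.** *The play of width $\rho$ of a step function $u$ is the step function $p$ obtained as follows. Start from 0 and, for each successive value $y$ of $u$, move to the nearest point of $[y-\rho,y+\rho]$.*

**Proposition 2.** *Let $|u|\le1$ and $0<\rho\le1$.*

*(a) The map $u\mapsto p$ is odd, non-anticipating and 1-Lipschitz for the sup norm. Moreover $|p|\le1$ and $|p-u|\le\rho$.*

*(b) $\mathrm{TV}(p)\le(1+W_{2\rho}(u))/\rho$.*

*(c) For a sequence $u_0,\dots,u_k$ with $u_k=0$,*
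$$-\sum_{t=1}^kp_{t-1}\Delta u_t\ \ge\ \frac12\sum_{t=1}^k(|\Delta u_t|-2\rho)_+^2 .$$

*Proof.* (a) The new value is the median of the old value, $y-\rho$ and $y+\rho$. It lies between the old value and $y$, and repeating an input changes nothing.

(b) Group the moves of $p$ into maximal runs of one sign. The first run has length at most 1. At the last move of an upward run $u=p+\rho$, and at the last move of a downward run $u=p-\rho$. So each later run has length $y-2\rho$, where $y\ge2\rho$ is the absolute change of $u$ between the ends of that run and the previous one. Finally, $y-2\rho\le y^2/(8\rho)$.

(c) Put $p_{-1}=0$. Summation by parts turns the left side into $\sum_{t=0}^ku_t\Delta p_t$. Since $(u_t-p_t)\Delta p_t\ge0$, this is at least
$$\sum_{t=0}^k p_t\Delta p_t=\tfrac12p_k^2+\tfrac12\sum_{t=0}^k(\Delta p_t)^2.$$
Now use $|\Delta p_t|\ge|\Delta u_t|-2\rho$. ∎

A single play remembers hidden oscillations whose size is comparable to its width. Unless $W_a$ is large, such oscillations can be numerous at only a few widths, so we average over many. For an integer $L\ge64$, put
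$$\eta=L^{-1/6},\qquad\alpha=2^{-3L},$$
and let $H_L[u]$ be the average of the plays of $u$ of widths $2^{-L-1},\dots,2^{-2L}$. Throughout, $g$ denotes $f-v$.

**Proposition 3.** *There is a random variable $V_L\ge0$ with $\mathbb EV_L\le CL^{-1/7}$ such that, simultaneously for all $f:X\to[0,1]$ and all $u$ of the form $g$ or $g^\gamma$,*
$$\Big|\int\big(H_L[u]-H_L[u^\alpha]\big)\,dM\Big|\le84\,\eta\,W_\alpha(f)+V_L .$$

*Proof.* Let $w=1+W_{2\alpha}(u)$, so that $w\le1+4W_\alpha(f)+4W_\alpha(v)$. Let $o_j$ be the maximum of $|u-u^\alpha|$ on the $j$-th $\alpha$-cell.

Fix one of the widths $\rho$, and note that $\eta^2\rho\ge2\alpha$. Call a cell *bad* if $o_j>\eta^2\rho$, and let $b_\rho$ be the number of bad cells. Let $u'$ equal $u$ on bad cells and $u^\alpha$ elsewhere. Write $p,p',\bar p$ for the plays of $u,u',u^\alpha$. By Proposition 2(b), $p$ and $p'$ have total variation at most $w/\rho$. We split
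$$p-\bar p=(p-p')+\big(p'-(p')^\alpha\big)+\big((p')^\alpha-\bar p\big).$$

*First term.* Its sup norm is at most $\eta^2\rho$ and its total variation at most $2w/\rho$. Proposition 1(b) with $\gamma_1=\eta\rho$ bounds its integral by $4\eta w+\eta\gamma_1^2N_{\gamma_1}$.

*Second term.* Proposition 1(b) bounds its integral by $2\alpha w/\rho\le\eta w$.

*Third term.* Call it $z$. It is constant on cells and vanishes on the first one. At the start of each cell $p'$ and $\bar p$ receive the same input, so $|z|\le2\rho$.

On leaving a bad cell, $z$ jumps by at most $4\rho$ and $|z|$ grows by at most $2\rho$. In a good cell both plays are constant, and on leaving it they are projected onto the same interval. This multiplies $z$ by a number in $[0,1]$, so the size of the jump equals the decrease of $|z|$. The total decrease is at most the total increase. Hence $\mathrm{TV}(z)\le6\rho b_\rho$.

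Proposition 1(b) with $\gamma_2=\rho/\eta$ now bounds the integral of $z$ by $12\rho^2b_\rho/\eta+2\eta\gamma_2^2N_{\gamma_2}$.

*Averaging.* Cell $j$ is bad only if $o_j>2\alpha$ and $\rho<o_j/\eta^2$. Summing a geometric series,
$$\sum_\rho\rho^2b_\rho\le\frac{4}{3\eta^{4}}\sum_{j:\,o_j>2\alpha}o_j^2\le\frac{4w}{3\eta^4}.$$
Since $L=\eta^{-6}$, the average of $12\rho^2b_\rho/\eta$ over the widths is at most $16\eta w$. The total is at most $21\eta w+\eta U$, where $U$ is the average of $\gamma_1^2N_{\gamma_1}+2\gamma_2^2N_{\gamma_2}$.

Take $V_L=\eta\,(21+84W_\alpha(v)+U)$. Proposition 1(a,d) gives $\mathbb EV_L\le C\eta\ln L\le CL^{-1/7}$. ∎

### 2.2 Comparing Candidates

Our explainers compare candidates in pairs. Fix $L$, and let $\mathrm{cl}$ denote clipping to $[-1/\eta,1/\eta]$. Let $H$ be either $H_L$ or the identity. Let $\mathrm{pen}(f)\ge0$ be a bounded penalty computed on each history.

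**Definition 5.** *With $\mathrm{avg}$ denoting the average over the $n$ histories, put*
$$T(f,h)=\mathrm{avg}\Big[\mathrm{cl}\Big(-\sum_{t=1}^kH[f-h]_{t-1}(\Delta f_t+\Delta h_t)\Big)+\mathrm{pen}(f)-\mathrm{pen}(h)\Big].$$
*The explainer chooses $\hat f\in F$ minimizing $\sup_{h\in F}T(f,h)$ to within $\eta$, by a rule that ignores the order of the histories. It outputs $(\Delta\hat f_t)_t$.*

This uses only observed data, and $T(h,f)=-T(f,h)$. For the analysis, define
$$G(f)=-\sum_{t=1}^kH[g]_{t-1}\Delta g_t,\qquad Z_L(f)=\int H_L[g^\alpha]\,dM .$$
We have $g_k=0$. For $H=H_L$, Proposition 2(c) gives
$$G(f)\ge\tfrac12\sum_t(|\Delta g_t|-2^{-L})_+^2. \tag{1}$$
For the identity, expanding $g_k^2-g_0^2$ gives
$$G(f)=\tfrac12g_0^2+\tfrac12\sum_t(\Delta g_t)^2. \tag{2}$$
The quantity $Z_L(f)$ depends on $f$ only through its values on the $\alpha$-skeleton.

**Proposition 4.** *Suppose that, for each $f\in F$, the inequality*
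$$\int H[g]\,dM\le Z_L(f)+\tfrac12\mathrm{pen}(f)+V \tag{3}$$
*holds on all but at most $E$ of the $n$ histories. Here $V\ge0$ and $E$ are random and do not depend on $f$, although the set of exceptions may. Then, on the first history,*
$$\mathbb E\min(1,G(\hat f))\le C\left(\eta+\mathbb EV+\mathbb E\,\mathrm{pen}(v)+\frac{\mathbb EE}{\eta n}+\frac1\eta\sqrt{\frac{\ln\mathcal N(\alpha^3,n\alpha^{-3})}{n}}\right).$$

*Proof.* Put $\ell(f)=\min(1,G(f))\in[0,1]$ and $\varphi(z)=1-\mathrm{cl}(1-2z)$. Since $\mathrm{cl}$ is 1-Lipschitz, $\mathrm{cl}(\ell-2z)\ge\ell-\varphi(z)$.

In $T(f,v)$, the argument of $\mathrm{cl}$ is $G(f)-2\int H[g]\,dM$. Where (3) holds, its clipped value is at least $\ell(f)-\varphi(Z_L(f))-\mathrm{pen}(f)-2V$. On every history it is at least $\ell(f)-\varphi(Z_L(f))-2/\eta$. Thus $T(f,v)\ge\mathrm{avg}\,\ell(f)-\Xi$ for all $f$, where
$$\Xi=\sup_{f\in F}\mathrm{avg}\,\varphi(Z_L(f))+\mathrm{avg}\,(2V+\mathrm{pen}(v))+\frac{2E}{\eta n}.$$
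Antisymmetry gives $\sup_hT(v,h)\le\Xi$. Hence $T(\hat f,v)\le\Xi+\eta$, and so $\mathrm{avg}\,\ell(\hat f)\le2\Xi+\eta$. By symmetry, $\ell(\hat f)$ has the same expectation on each history.

It remains to bound the supremum in $\Xi$. We have
$$\varphi(z)\le2z+(1-2z-1/\eta)_+\le2z+\eta(1-2z)^2/4.$$
So $\mathbb E\varphi(Z_L(f))\le\eta/2$ for each fixed $f$, by Proposition 1(c). By symmetrization, the expected supremum is at most $\eta/2$ plus twice the expected Rademacher average of the functions $\varphi(Z_L(f))$. These functions are bounded by $2/\eta$.

A history has $N_\alpha>\alpha^{-3}$ with probability at most $\alpha$, so such histories contribute at most $2\alpha/\eta\le\eta$. The skeletons of the other histories contain at most $n\alpha^{-3}$ positions in total. Changing $f$ by at most $\alpha^3$ at these positions changes $Z_L(f)$ by at most $\alpha^3\cdot\alpha N_\alpha\le\alpha$. Replace $F$ by a cover at this precision, and apply the bound on the Rademacher average of a finite set. This gives the last term of the statement. ∎

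### 2.3 The Largest Error

**Theorem 1.** *If $\mathrm{fat}_\gamma(F)<\infty$ for every $\gamma>0$, then for every $\varepsilon\in(0,1)$,*
$$\sup_k\ n_\infty(F,k,\varepsilon)<\infty .$$
*If $F$ has pseudo-dimension at most $D$, with $D\geq 1$, this supremum is at most $D\cdot\mathrm{poly}(1/\varepsilon)$.*

*Conversely, suppose that $F\subseteq[c,1-c]^X$ with $c>0$, and that $\mathrm{fat}_\gamma(F)=\infty$. Then $n_\infty(F,k,\varepsilon)=\infty$ for all $k\ge1$ and all $\varepsilon<\min(\gamma,c/4)$.*

*Proof.* Take $H=H_L$ and $\mathrm{pen}(f)=168\,\eta\,W_\alpha(f)$. Proposition 3 gives (3) with $V=V_L$ and $E=0$. By Propositions 1(d) and 4,
$$\mathbb E\min(1,G(\hat f))\le CL^{-1/7}+CL^{1/6}\sqrt{\frac{\ln\mathcal N(\alpha^3,n\alpha^{-3})}{n}} . \tag{4}$$
The right side does not involve $k$.

If $2^{-L}\le\varepsilon/2$ and some score has error greater than $\varepsilon$, then $G(\hat f)\ge\varepsilon^2/8$ by (1). By Markov's inequality, it suffices to make (4) at most $\varepsilon^3/8$. Choose $L$ to be a large constant times $\varepsilon^{-21}$. The second term then tends to zero with $n$, because $\ln\mathcal N=O(\ln^2n)$.

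For pseudo-dimension at most $D$ and $n\ge D$, we have $\ln\mathcal N\le CD(L+\ln(n/D))$. So any $n\ge DL^2$ makes the second term $O(L^{-1/3})$.

For the converse, suppose that an explainer succeeds with $n$ histories. Take $m$ positions shattered at scale $\gamma$, a uniform sign vector $\xi$, and a corresponding $v\in F$. Each history stays at one uniformly chosen position $z$ among these, and has $\mathbb P(Y=1)=v(z)$. Its last score is $Y-v(z)$. The explainer therefore yields a guess of the sign at the first history's position that is wrong with probability at most $\varepsilon$.

Now give the explainer the value 1 in place of the first outcome. This value has conditional probability at least $c$, so the guess is wrong with probability at most $\varepsilon/c<1/4$.

Fix the other positions and the explainer's randomness. As a function of the first position, the guess is one of at most $2^{n-1}$ fixed vectors in $\{-1,1\}^m$. For large $m$, with probability at least $3/4$, $\xi$ disagrees with each of them in at least $m/3$ coordinates. The guess is thus wrong with probability at least $1/4$, a contradiction. ∎

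The converse needs some restriction on the range, since a $\{0,1\}$-valued $v$ makes all scores zero.

### 2.4 The L2 Error

Theorem 1 tolerates tiny errors at very many steps. To control their sum we take $H$ to be the identity, and pass from the whole history to the $\alpha$-skeleton through a sequence of intermediate skeletons.

Put $L_0=L$ and $L_{j+1}=2^{\lfloor L_j/2\rfloor}$, with associated parameters $\eta_j$ and $\alpha_j$. Let $J$ be the least index with $L_J\ge k$. Since $L_{j+1}/4\ge2^{L_j/4}$, we have $J\le\log^*k$. For $j<J$, define
$$R_j(f)=\int\big(H_{L_{j+1}}[g^{\alpha_{j+1}}]-H_{L_j}[g^{\alpha_{j+1}}]\big)\,dM .$$
For a fixed $f$ this is almost always small. A candidate chosen after seeing the data may make it large, but only on a few histories.

**Proposition 5.** *Let $F$ have pseudo-dimension at most $D$, with $D\ge1$. Let $E_j$ be the maximum, over $f\in F$, of the number of the $n$ histories on which $R_j(f)>3\eta_j$. Then $\mathbb EE_j\le C(D+n\alpha_{j+1})$.*

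*Proof.* Put $\Gamma=1/\alpha_{j+1}$. The integrand of $R_j(f)$ is adapted and bounded by $2^{-L_j}$. Since $L_j\ge64$, Proposition 1(c) gives, for each fixed $f$,
$$\mathbb P\big(R_j(f)>\eta_j\big)\le5\exp(-\eta_j2^{L_j-1})\le2^{-6L_{j+1}}=\Gamma^{-2}. \tag{5}$$

In expectation, at most $n/\Gamma$ histories have $N_{\alpha_{j+1}}>\Gamma^3$. We count all of these, and redefine $R_j$ to be zero on them. On the others, changing $f$ by at most $\Gamma^{-3}$ on the $\alpha_{j+1}$-skeleton changes $R_j(f)$ by at most $2/\Gamma\le\eta_j$.

Consider a group of $D\Gamma$ histories and an integer $r\ge22D$. Let $\mathcal E$ be the event that some $f$ has $R_j(f)>3\eta_j$ on at least $r$ of them. Add independent histories until there are $D\Gamma^2$ in all. On $\mathcal E$, choose a witness $f$ using the original group only. By (5) and Markov's inequality, with conditional probability at least $1/2$, at most $2D$ added histories have $R_j(f)>\eta_j$.

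The relevant skeletons contain at most $D\Gamma^5$ positions. On these, $F$ has a $\Gamma^{-3}$-cover of size at most $(2e\Gamma^8)^D\le\Gamma^{9D}$, which we choose independently of the order of the histories. For each $f'$ in the cover, let $I(f')$ be the set of histories with $R_j(f')>2\eta_j$. We have shown that, with probability at least $\mathbb P(\mathcal E)/2$, some $I(f')$ has at least $r$ members, of which at most $2D$ lie outside the original group.

Given the unordered collection, the original group is a uniformly random fraction $1/\Gamma$ of it. Fix $r$ members of $I(f')$. The probability that at least $r-2D$ of them lie in that group is at most $2^r\Gamma^{2D-r}$. A union bound gives
$$\mathbb P(\mathcal E)\le2\,\Gamma^{9D}\,2^r\,\Gamma^{2D-r}\le2\,\Gamma^{11D-r/2}.$$
Summing over $r$, the expected maximum count in one group is at most $22D+4$. The $n$ histories fit into $\lceil n/(D\Gamma)\rceil$ groups, which proves the claim. ∎

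**Theorem 2.** *If $F$ has pseudo-dimension at most $D$, with $D\ge1$, then for all $k\ge2$ and $\varepsilon\in(0,1)$,*
$$n_2(F,k,\varepsilon)\le D\,\log^*k\cdot\mathrm{poly}(1/\varepsilon).$$

*Proof.* Let $H$ be the identity and $\mathrm{pen}(f)=168\sum_{j=0}^J\eta_jW_{\alpha_j}(f)$.

The sequences $g$ and $H_{L_J}[g]$ differ by at most $2^{-L_J}$ at each of $k$ steps, and $k2^{-L_J}\le\eta_J$. Proposition 3 therefore gives
$$\int g\,dM\le\eta_J+Z_{L_J}(f)+84\eta_JW_{\alpha_J}(f)+V_{L_J}.$$
For $j<J$, apply Proposition 3 with parameter $L_j$ to $u=g^{\alpha_{j+1}}$. Since $u^{\alpha_j}=g^{\alpha_j}$,
$$Z_{L_{j+1}}(f)\le R_j(f)+Z_{L_j}(f)+84\eta_jW_{\alpha_j}(f)+V_{L_j}.$$
Adding these inequalities gives (3), with $V=\sum_{j\le J}(V_{L_j}+3\eta_j)$, on every history where $R_j(f)\le3\eta_j$ for all $j<J$. So we may take $E=\sum_{j<J}E_j$.

Since $L_{j+1}\ge2L_j$, we have $\mathbb EV+\mathbb E\,\mathrm{pen}(v)\le C\sum_jL_j^{-1/7}\le CL^{-1/7}$. Proposition 5 gives $\mathbb EE\le C(D\log^*k+n\alpha)$.

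For $n\ge DL^2\log^*k$, Proposition 4 and the covering estimate in the proof of Theorem 1 yield $\mathbb E\min(1,G(\hat f))\le CL^{-1/7}$. By (2), an L2 error greater than $\varepsilon$ implies $G(\hat f)\ge\varepsilon^2/2$. Choose $L$ to be a large constant times $\varepsilon^{-21}$ and apply Markov's inequality. ∎

## 3 A Matching Lower Bound

We now show that the factor $\log^*k$ is necessary. The agent enters one of several rooms and takes part in a random walk. In some rooms each move is determined by its action, and in the others the moves are pure luck. A single visit cannot distinguish the two cases. The point of the construction is that about $\log^*k$ independent rooms fit into a class of constant pseudo-dimension.

### 3.1 Description of the Problem

For $r=1,2,\dots$, define recursively
$$m_r=4^r\prod_{q<r}|\Theta_q|,\qquad K_r=m_r^2,\qquad\sigma_r=\frac1{8m_r},\qquad\Theta_r=\{\bot\}\cup\{-1,1\}^{K_r}.$$
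Order $\Theta_r$ with $\bot$ first and the strings lexicographically. We have $K_1=16$ and $8K_{r+1}=128K_r(2^{K_r}+1)^2\le2^{8K_r}$. Hence $8K_r\le\mathrm{tow}(r+3)$.

Let $D'=\lfloor D/3\rfloor$. A *room* is a pair $(e,r)$ with $1\le e\le D'$ and $r\ge1$. A parameter $\theta$ assigns an element $\theta_{e,r}\in\Theta_r$ to every room. The *offset* $\omega_{e,r}$ is $3\sigma_r$ times the lexicographic rank of $(\theta_{e,1},\dots,\theta_{e,r-1})$, counted from zero. Thus $0\le\omega_{e,r}\le\frac38\,4^{-r}$.

**The environment.** Let $k$ be even, with $R=\log^*k-4\ge1$. Then $8K_R<k$. A state consists of the time, a room $(e,r)$, a level $b\in[\frac14,\frac34]$ that is a multiple of $\sigma_r$, and a string $u$ of signs. Initially the room is uniform among those with $r\le R$, the level is $1/2$, and $u$ is empty. The policy chooses $a\in\{-1,1\}$ uniformly.

A state is *active* if $|u|<K_r$ and $\frac14<b<\frac34$. In an active state, the environment produces a sign $\xi$, appends it to $u$, and replaces $b$ by $b+\sigma_ra\xi$.

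- If $\theta_{e,r}=\bot$, the sign $\xi$ is uniform.
- Otherwise $\xi$ is the symbol of $\theta_{e,r}$ at index $|u|+1$.

In inactive states only the time changes. The last transition, which always starts from an inactive state, makes $d$ true with probability $b+\omega_{e,r}$.

**The class.** Consider an active state–action pair such that $\theta_{e,r}$ is a string beginning with $u$. At such a position, put
$$f_\theta=b+\omega_{e,r}+\sigma_r\,a\,\theta_{e,r}(|u|+1).$$
At all other positions, put $f_\theta=b+\omega_{e,r}$. Backward induction shows that $f_\theta$ equals $v$ at every reachable position of the environment with parameter $\theta$. The class $F_D=\{f_\theta\}$ takes values in $[\frac14,\frac78]$ and does not depend on $k$.

### 3.2 Results

**Proposition 6.** *The pseudo-dimension of $F_D$ is at most $D$.*

*Proof.* Fix $e$, and order the sequences $(\theta_{e,r})_{r\ge1}$ lexicographically. Fix a position $x$ in room $(e,r)$ and a level $y$. The order splits into consecutive blocks according to $(\theta_{e,1},\dots,\theta_{e,r-1})$. In the block of rank $i$, the value $f_\theta(x)$ lies within $\sigma_r$ of $b+3\sigma_ri$. These ranges are disjoint and increasing. So $\mathbf 1[f_\theta(x)\ge y]$ is 0 before some block and 1 after it.

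Within that block, $f_\theta(x)$ takes at most three values. When there are three, the highest and the lowest are each taken on an interval, consisting of the strings that extend $u$ by a given sign. So the indicator equals 1 on an interval of the block, or on the complement of an interval. In total it changes at most three times along the order.

Four pairs $(x,y)$ with the same $e$ therefore produce at most $13<2^4$ patterns. A shattered set has at most three positions for each $e$, and hence at most $3D'\le D$ positions. ∎

**Theorem 3.** *For every $D\ge3$, every even $k$ and every $\varepsilon<1/16$,*
$$n_2(F_D,k,\varepsilon)>\tfrac15\,\lfloor D/3\rfloor\,(\log^*k-4).$$
*This holds already for MDPs with two actions and a known uniform policy, and even if only the scores of actions are counted.*

*Proof.* We may assume $R\ge1$. Let $n\le D'R/5$. Draw the $\theta_{e,r}$ independently, each equal to $\bot$ with probability $1/2$ and otherwise a uniform string. Condition on the room $(e,r)$ of the first history and on all parameters except $\theta_{e,r}$. We couple the two equally likely cases, in which $\theta_{e,r}$ is $\bot$ or a uniform string.

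In both cases, the actions and signs of the first history are independent and uniform, and its offset is the same. We let this history be identical in the two cases. The other histories are given the same rooms in both cases. They can be made identical unless one of the following happens.

- Another history visits $(e,r)$. This has probability at most $n/(D'R)\le1/5$.
- A history in a room $(e,r')$ with $r'>r$ gets different outcomes because its offset differs. This has probability at most $\frac{n}{D'R}\sum_{r'\ge1}\frac38\,4^{-r'}\le\frac1{40}$.

By Kolmogorov's inequality, the first history reaches level $1/4$ or $3/4$ with probability at most $16K_r\sigma_r^2=1/4$. So with probability at least $1/2$, the data coincide and the first history contains $K_r$ active actions.

On this event, those actions all have score 0 in one case and score $\pm\sigma_r$ in the other. The two vectors of action scores are at distance $\sigma_r\sqrt{K_r}=1/8$. With shared randomness the explainer gives the same answer in both cases, so its error is at least $1/16$ in one of them. Its failure probability is therefore at least $1/4$ on average over $\theta$, and hence for some $\theta$. ∎

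Theorem 1 applies to $F_D$. For this one class, the number of episodes needed stays bounded for the largest error and grows like $\log^*k$ for the L2 error.

## 4 Related Work

HXP [20] computes scores from a known transition function. Backward-HXP [21] handles long histories by splitting them into short pieces and redefining the predicate along the way. Both study computation, whereas we study how much data determines the scores. The separation of an outcome into action and transition contributions appears in Pan and Schölkopf [16], as skill and luck.

The closest results concern temporal difference learning. Ollivier [15] and Liu and Olshevsky [13] relate it to a Dirichlet form, which is a mean squared error on increments. Identity (2) is the finite-horizon version of their observation. For linear models with bounded features and weights, [13] bounds this error without a factor of the effective horizon, under a mixing assumption. For finite chains, Cheikhi and Russo [6] bound the asymptotic error of advantage estimates by a trajectory crossing time. Our upper bounds need no linearity, mixing or repeated states, and no finite cover of $F$ in the sup norm over all of $X$.

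Jia, Rakhlin and Xie [9] and Ren and Xie [17] study outcome supervision for offline policy optimization, a different task, and obtain bounds polynomial in the horizon. Logarithmic dependence on length arises in multiple-instance learning [19] and in the chain-of-thought bounds of Joshi et al. [10]. Hanneke, Mehalel and Moran [8] removed the latter, and Li [12] obtained the optimal rate. In those two results the correct output is observed at every step, whereas our scores are never observed. An iterated logarithm also occurs in private learning [2], for a different reason. To our knowledge, Theorems 1–3 are new.

Several of our tools are classical. Definition 5 follows the pattern of estimation by pairwise tests [4]. The interpolation $M$ is in the spirit of Bass [5], and Proposition 1(d) is a truncated form of Taylor's estimate of Brownian variation [22]. The play comes from the theory of hysteresis [11], and Łochowski [14] used such approximations for pathwise integration. The large second sample in Proposition 5 goes back to Devroye [7]. The new ingredients are the reduction to a skeleton in Proposition 3, its iteration along a tower of scales, and the construction of Section 3.

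## 5 Conclusion

Under realizability, a log of outcomes contains enough information to explain arbitrarily long histories. For every class of finite fat-shattering dimension, finding the most important steps to a fixed accuracy takes a number of episodes that is independent of their length. Recovering the whole score vector in L2 takes $\Theta(D\log^*k)$ episodes in the worst case over classes of pseudo-dimension $D$. This additional cost comes from deciding whether many tiny changes were due to the agent or to chance.

The guarantees apply to a history drawn from the same law as the log, and the importance of actions requires a policy that tries alternatives. The explainers optimize over pairs of candidates, and we do not claim that this is efficient. The polynomial in $1/\varepsilon$ has a large degree, 42 in the proofs as written. The optimal dependence on $\varepsilon$, and the case where $F$ only approximately contains the value function, remain open.
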